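\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\calC{\mathcal{C}}
\def\one{\mathbf{1}}
\def\dd{\,\mathrm{d}}
\def\TV{\mathrm{TV}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{\underline{Step #1}.}\ }

\title{On the monotonicity of $f$-divergences in the Mahalanobis distance for elliptical location families without unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Okamura proved that, under regularity conditions, the $f$-divergences within an elliptical location family increase with the Mahalanobis distance if the radial profile of the density is decreasing. We determine how much of this survives for arbitrary profiles in dimension $d\geq2$. We first show that the largest possible drop of an $f$-divergence, as the Mahalanobis distance grows, tends to zero as $d\to\infty$ if and only if the symmetrized divergence is Hilbertian. In that case the drop has the order of an explicit Bessel extremum $m_d=(2/e)^{d/2+o(d)}$. It is asymptotic to $m_d$ for the squared Hellinger divergence and to $0.4613\ldots\times m_d$ for the total variation distance. Second, we find a phase transition for the total variation distance when the profile has at most $K$ modes. There is no drop if $K=1$ and $d\geq3$. For fixed $\varepsilon>0$, the largest drop is $(3/11)^{d/2+o(d)}$ if $2\leq K\leq e^{-\varepsilon d}(e/2)^{d/4}$, and it has order $m_d$ if $K\geq e^{\varepsilon d}(e/2)^{d/4}$.
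\end{abstract}

\section{Introduction}

Let $f:(0,\infty)\to\bbR$ be convex and not affine, with $f(1)=0$. The $f$-divergence~\cite{Csiszar,AS} between two probability density functions (PDFs) $p$ and $q$ on $\bbR^d$ is
$$
I_f(p:q):=\int p(x)\,f\left(\frac{q(x)}{p(x)}\right)\dd x,
$$
with the usual limiting conventions where $p$ or $q$ vanishes. Its largest value is
$$
M_f:=f(0+)+\lim_{u\to\infty}f(u)/u\in(0,\infty].
$$

Throughout, $d\geq2$. A spherical PDF $p(x)=\widetilde p(\|x\|^2)$, with \emph{profile} $\widetilde p$, generates the elliptical densities $p_{\mu,\Sigma}(x)=\det(\Sigma)^{-1/2}p(\Sigma^{-1/2}(x-\mu))$. An affine change of variable gives
$$
I_f(p_{\mu_1,\Sigma}:p_{\mu_2,\Sigma})=D_{f,p}(\Delta_\Sigma(\mu_1,\mu_2)),\qquad D_{f,p}(t):=I_f\big(p:p(\cdot-te_1)\big),
$$
where $\Delta_\Sigma(\mu_1,\mu_2)=\|\Sigma^{-1/2}(\mu_2-\mu_1)\|$ is the Mahalanobis distance and $e_1$ is a unit vector.

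Ali and Silvey~\cite{AS} observed that $D_{f,p}$ is increasing when $p$ is normal. Nielsen and Okamura~\cite[Theorem~1]{NO22} proved that it is strictly increasing whenever $\widetilde p$ is positive and $C^1$ with $\widetilde p^{\,\prime}<0$, $f$ is $C^2$ with $f''>0$, and two integrability conditions hold. Divergences with no closed form, such as the Jensen--Shannon divergence, can then be compared through Mahalanobis distances. Their later work~\cite{NO26} obtains the reduction to invariants for positive spherical densities of any shape, but invariance does not give an ordering. The classical tool for orderings of this kind, Anderson's inequality~\cite{Anderson}, also needs a nonincreasing profile.

We ask how far the condition $\widetilde p^{\,\prime}<0$ can be removed. The error made by ranking divergences according to Mahalanobis distances is measured by the \emph{largest reversal}
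\begin{equation}\label{eq:R}
R_d(f):=\sup\big\{D_{f,p}(s)-D_{f,p}(t)\ :\ p\text{ a spherical PDF on }\bbR^d,\ 0<s<t,\ D_{f,p}(t)<\infty\big\}.
\end{equation}
Our results are the following; Table~\ref{tab:R} lists some special cases.
\begin{itemize}
\item We have $R_d(f)\to0$ if and only if the symmetrization of $I_f$ is Hilbertian (Definition~\ref{def:H}). In that case $0.3\,M_fm_d\leq R_d(f)\leq2M_fm_d$ for all $d\geq2$, where $m_d=(2/e)^{d/2+o(d)}$ is defined in Eq.~(\ref{eq:md}). Otherwise $R_d(f)$ is bounded below independently of $d$ (Theorem~\ref{thm:dich}).
\item We find the exact asymptotic constants for the total variation distance and the squared Hellinger divergence (Theorem~\ref{thm:const}).
\item For the total variation distance and profiles with at most $K\geq2$ modes, the $d$-th root of the largest reversal tends to $\sqrt{3/11}\approx0.522$ if $K$ is exponentially smaller than $(e/2)^{d/4}$, and to $\sqrt{2/e}\approx0.858$ if $K$ is exponentially larger. For $K=1$ and $d\geq3$ there is no reversal, wherever the mode lies (Theorem~\ref{thm:modes}).
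\end{itemize}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{lll}
$f$-divergence & Generator $f(u)$ & Largest reversal $R_d(f)$\\ \hline\hline
Total variation & $\frac12|u-1|$ & $(0.4613\ldots+o(1))\,m_d$\\
Squared Hellinger & $(\sqrt u-1)^2$ & $(1+o(1))\,m_d$\\
Jensen--Shannon & $\frac u2\log u-\frac{1+u}{2}\log\frac{1+u}{2}$ & of order $m_d$\\
$\alpha$-divergence, $0<|\alpha|<1$ & $\frac{4}{1-\alpha^2}(1-u^{(1+\alpha)/2})$ & at least $c_\alpha>0$\\
Kullback--Leibler, Pearson $\chi^2$ & $-\log u$,\ \ $(u-1)^2$ & $+\infty$\\ \hline
\end{tabular}
\caption{Largest reversals over all spherical PDFs in dimension $d\geq2$.}\label{tab:R}
\end{table}

Hilbertian divergences were studied by Fuglede and Tops{\o}e~\cite{FT,Fuglede} and by Hein and Bousquet~\cite{HB}. The bound $R_d(f)\leq 2M_fm_d$ is a direct application of Schoenberg's representation of radial positive definite functions~\cite{Sch1}. The number $-m_d$ is the classical lower bound for isotropic correlation functions~\cite{Matern}, and it also appears in density bounds for distance-avoiding sets~\cite{OV}. Our contributions are the converse, the matching examples, the exact constants and the phase transition.

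Section~\ref{sec:prelim} sets up two formulas for $D_{f,p}$. Section~\ref{sec:all} treats arbitrary profiles and works out the examples. Section~\ref{sec:modes} treats profiles with a prescribed number of modes.

\section{The $f$-divergences between translates of a spherical density}\label{sec:prelim}

We write $\kappa_d$ for the volume of the unit ball, $\omega_d=d\kappa_d$ for the area of the unit sphere, and $|E|$ for Lebesgue measure. The Fourier transform is unitary. The letters $c,C$ denote positive constants that do not depend on $d$ and may change from line to line.

\subsection{The characteristic function of the sphere}

Let $U$ be uniform on the unit sphere, let $\nu=d/2-1$, and put
$$
\Omega_d(x):=\bbE\cos(xU_1)=\Gamma(d/2)\,(2/x)^{\nu}J_\nu(x).
$$
This function tends to $0$ at infinity and satisfies
$$
\Omega_d'(x)=-\frac xd\,\Omega_{d+2}(x),\qquad \Omega_d''+\frac{d-1}{x}\,\Omega_d'+\Omega_d=0,\qquad 0\leq1-\Omega_d(x)\leq\frac{x^2}{2d}.
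$$
Let $j_{\nu,i}>\nu$ be the $i$-th positive zero of $J_\nu$. We set
\begin{equation}\label{eq:md}
j:=j_{\nu+1,1},\qquad m_d:=-\Omega_d(j)>0.
\end{equation}
For instance, $m_2\approx0.403$, $m_3\approx0.217$ and $m_{10}\approx0.016$. As $\nu\to\infty$ we have \cite[\S10.21(vii)]{DLMF}
\begin{equation}\label{eq:zeros}
j_{\nu,i}=\nu+a_i\nu^{1/3}+O(\nu^{-1/3})\quad(i=1,2),\qquad |J_\nu'(j_{\nu,1})|\asymp\nu^{-2/3},
\end{equation}
where $a_1=1.8557\ldots<a_2$. Since $J_\nu(j)=J_{\nu+1}'(j)$, Stirling's formula gives
$$
m_d\asymp d^{-1/6}\,(2/e)^{d/2}\exp\big(-a_1(d/2)^{1/3}\big).
$$

\begin{lemma}\label{lem:bessel}
(i) $\Omega_d$ decreases on $[0,j]$, and $|\Omega_d|\leq m_d$ on $[j,\infty)$. Also $|\Omega_d'|\leq Cm_d$ on $[j-1,j+1]$.\\
(ii) Let $w=\log^2d$. As $d\to\infty$, we have $\sup_{x\geq j+w}|\Omega_d(x)|=o(m_d)$ and, uniformly in $0\leq x<y$,
$$
\Omega_d(y)-\Omega_d(x)\leq m_d\big(\one_{\{|x-j|\leq w\}}+o(1)\big).
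$$
\end{lemma}

\begin{proof}
(i) The point $j$ is the first positive zero of $\Omega_d'$. The function $Y=\Omega_d^2+\Omega_d'^2$ satisfies $Y(j)=m_d^2$ and $-2(d-1)Y/x\leq Y'\leq0$. Both bounds follow, since $j>d/2$.

(ii) For $x\geq j+w$, the bound $|J_\nu|\leq1$ and Eq.~(\ref{eq:zeros}) give
$$
|\Omega_d(x)|/m_d\leq Cd^{2/3}(1+w/j)^{-\nu}\to0.
$$
By Eq.~(\ref{eq:zeros}) again, $j-w<j_{\nu,1}<j$ and $j+w<j_{\nu,2}$ for large $d$. Thus $\Omega_d>0$ on $[0,j-w]$ and $\Omega_d<0$ on $[j,j+w]$. Hence $-\Omega_d(x)\leq m_d(\one_{\{|x-j|\leq w\}}+o(1))$ for all $x$, and $\Omega_d(y)\leq o(m_d)$ for $y\geq j$. For $y<j$, the difference is negative by (i).
\end{proof}

\subsection{Hilbertian divergences}

Let
$$
\Psi_f(u,v):=\tfrac12\big(uf(v/u)+vf(u/v)\big).
$$
This kernel is nonnegative, symmetric and homogeneous of degree one, and $\Psi_f(u,0)=\Psi_f(u,0+)=M_fu/2$. For spherical $p$, the map $x\mapsto te_1-x$ exchanges $p$ and $p(\cdot-te_1)$. Therefore
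\begin{equation}\label{eq:sym}
D_{f,p}(t)=\int\Psi_f\big(p(x),p(x-te_1)\big)\dd x.
\end{equation}

\begin{definition}\label{def:H}
The generator $f$ is \emph{Hilbertian} if there is a map $\Phi$ from $(0,\infty)$ to a real Hilbert space such that $\Psi_f(u,v)=\|\Phi(u)-\Phi(v)\|^2$.
\end{definition}

By Schoenberg's criterion~\cite{Sch2}, this holds if and only if $\sum_{i,l}\sigma_i\sigma_l\Psi_f(u_i,u_l)\leq0$ for all finite families $u_i>0$ and $\sigma_i\in\bbR$ with $\sum_i\sigma_i=0$.

Suppose that $f$ is Hilbertian. By homogeneity, $(\Phi(2^{-i}))_{i\geq0}$ is a Cauchy sequence. We translate $\Phi$ so that its limit is $0$, and we put $\Phi(0)=0$. Then
\begin{equation}\label{eq:norm}
\|\Phi(u)\|^2=\Psi_f(u,0)=M_fu/2,
\end{equation}
and in particular $M_f<\infty$. The vector-valued function $\varphi=\Phi\circ p$ is radial, with $\int\|\varphi\|^2=M_f/2$. Let $\varrho$ be the law of $\|\xi\|$ under the PDF $2\|\widehat\varphi(\xi)\|^2/M_f$. Plancherel's theorem turns Eq.~(\ref{eq:sym}) into
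\begin{equation}\label{eq:spec}
D_{f,p}(t)=M_f\int_0^\infty\big(1-\Omega_d(kt)\big)\,\varrho(\mathrm{d}k).
\end{equation}

\subsection{Modulated Cauchy densities}

Let $X$ be uniform on $[0,2\pi]$ and independent of $U$.

\begin{lemma}\label{lem:mod}
Let $u$ be a measurable $2\pi$-periodic function with values in a compact subset of $(0,\infty)$, and let
$$
\Lambda_u(t):=\frac{\bbE\,\Psi_f\big(u(X),u(X-tU_1)\big)}{\bbE\,u(X)}.
$$
Then $R_d(f)\geq\Lambda_u(s)-\Lambda_u(t)$ for every generator $f$ and all $0<s<t$.
\end{lemma}

\begin{proof}
Both $X$ and $X-tU_1$ are uniform modulo $2\pi$. By bounded convergence, we may therefore assume that $u$ is smooth and constant near $0$. Let $Y$ have the Cauchy PDF $q(x)\propto(1+\|x\|^2)^{-(d+1)/2}$, and consider the PDF $p_L(x)=c_Lq(x)u(L\|x\|)$. By Eq.~(\ref{eq:sym}),
$$
D_{f,p_L}(t/L)=c_L\,\bbE\,\Psi_f\left(u(L\|Y\|),\ \frac{q(Y-te_1/L)}{q(Y)}\,u(\|LY-te_1\|)\right).
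$$
Let $L\to\infty$ and $U=Y/\|Y\|$. The ratio tends uniformly to $1$, and $\|LY-te_1\|-L\|Y\|\to-tU_1$ almost surely. The variable $L\|Y\|$ is independent of $U$ and converges in law to $X$ modulo $2\pi$. Hence $c_L\to1/\bbE u(X)$ and $D_{f,p_L}(t/L)\to\Lambda_u(t)$ for each $t$.
\end{proof}

The PDFs $p_L$ are smooth and positive, and $\nabla\log p_L$ is bounded. They satisfy all the conditions on the density in~\cite[Assumption~1]{NO22} except $\widetilde p^{\,\prime}<0$. Every lower bound in the next section comes from these PDFs.

\section{The $f$-divergences in location families with arbitrary profile}\label{sec:all}

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $f$ be convex and not affine, with $f(1)=0$.\\
(i) For every $d\geq2$, we have $R_d(f)\geq0.3\,M_f\,m_d$.\\
(ii) If $f$ is Hilbertian, then $M_f<\infty$ and $R_d(f)\leq2M_f\,m_d$ for every $d\geq2$.\\
(iii) If $f$ is not Hilbertian, then $\inf_{d\geq2}R_d(f)>0$.
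\end{theorem}

\begin{proof}
\step{1} We prove (i). Fix $0<\theta<1$. Let $u=1$ on $[-\pi\theta,\pi\theta]$ and $u=\epsilon$ on the rest of the period. Parseval's identity gives
$$
\Lambda_u(t)=\frac{2\theta\,\Psi_f(1,\epsilon)}{\theta+\epsilon(1-\theta)}\sum_{l\geq1}b_l\big(1-\Omega_d(lt)\big),\qquad b_l=\frac{2\sin^2(\pi l\theta)}{\pi^2l^2\theta},\qquad\sum_{l\geq1}b_l=1-\theta.
$$
The factor in front of the sum tends to $M_f$ as $\epsilon\to0$. We apply Lemma~\ref{lem:mod} with $s=j$ and let $t\to\infty$, then $\epsilon\to0$. Whenever the bracket below is positive, we obtain
\begin{equation}\label{eq:low}
R_d(f)\geq M_f\Big[b_1m_d-\sup_{x\geq2j}|\Omega_d(x)|\sum_{l\geq2}b_l\Big].
\end{equation}
For $\theta=1/2$ we have $b_1=4/\pi^2$, so the bracket is at least $(8/\pi^2-1/2)m_d>0.3\,m_d$.

\step{2} Lemma~\ref{lem:bessel}(i) shows that $\Omega_d(y)-\Omega_d(x)\leq2m_d$ for $x<y$. Together with Eq.~(\ref{eq:spec}), this proves (ii).

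\step{3} We prove (iii). Choose $u_1,\dots,u_N>0$ and $\sigma_1,\dots,\sigma_N$ such that
$$
\sum_i\sigma_i=0,\qquad|\sigma_i|<1/N,\qquad S:=\sum_{i,l}\sigma_i\sigma_l\Psi_f(u_i,u_l)>0.
$$
Let $\pi_i(x)=1/N+\sigma_i\cos x$. We realize these probabilities by fast oscillation, as one does for Young measures. For each $x$, cut $[0,2\pi)$ into consecutive intervals of lengths $2\pi\,\pi_i(x)$, and let $W(x,y)=u_i$ when $y$ lies in the $i$-th interval modulo $2\pi$. For an integer $L$, let $u^{(L)}(x)=W(x,Lx)$.

Fix $t>0$ and put $X'=X-tU_1$. Since $d\geq2$, the pair $(X,X')$ has a density. By the Riemann--Lebesgue lemma, $(X,X',LX,LX')$ converges in law modulo $2\pi$ to $(X,X',Y,Y')$, where $Y$ and $Y'$ are uniform and independent of each other and of $(X,X')$. The function $W$ takes finitely many values and is continuous almost everywhere. With $\bar u=\sum_iu_i/N$, it follows that
$$
\lim_{L\to\infty}\Lambda_{u^{(L)}}(t)=\frac1{\bar u}\sum_{i,l}\Psi_f(u_i,u_l)\,\bbE[\pi_i(X)\pi_l(X')]
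=\frac{1}{\bar uN^2}\sum_{i,l}\Psi_f(u_i,u_l)+\frac{S}{2\bar u}\,\Omega_d(t).
$$
Lemma~\ref{lem:mod} gives $R_d(f)\geq\frac{S}{2\bar u}(\Omega_d(s)-\Omega_d(t))$. Letting $s\to0$ and $t\to\infty$, we get $R_d(f)\geq S/(2\bar u)$, which does not depend on $d$.
\end{proof}

\subsection{Some common $f$-divergences}\label{sec:ex}

\begin{itemize}
\item The squared Hellinger divergence is Hilbertian, with $\Phi(u)=\sqrt u$ and $M_f=2$. The total variation distance is Hilbertian, with $\Phi(u)=2^{-1/2}\one_{(0,u)}\in L^2(0,\infty)$ and $M_f=1$.

\item The Jensen--Shannon divergence is Hilbertian~\cite{FT}, with $M_f=\log2$. One can take for $\Phi(u)$ the function $a\mapsto(1-e^{-au})/(2a)$ in $L^2(0,\infty)$.

\item The Kullback--Leibler, Jeffreys and $\chi^2$ divergences have $M_f=\infty$, so $R_d(f)=\infty$.

\item For the $\alpha$-divergence with $0<|\alpha|<1$, put $\beta=(1+\alpha)/2$. For $u\neq v$,
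$$
\Psi_f(u,v)=\tfrac12M_f\big(u+v-u^\beta v^{1-\beta}-u^{1-\beta}v^\beta\big)<\tfrac12M_f(\sqrt u-\sqrt v)^2.
$$
By Eq.~(\ref{eq:norm}) and the triangle inequality, $f$ is not Hilbertian.

\item The Bayes error with priors $\lambda,1-\lambda\in(0,1)$ equals $\min(\lambda,1-\lambda)-I_f$, where $f(u)=\min(\lambda,1-\lambda)-\min(\lambda,(1-\lambda)u)$. If $\lambda\neq1/2$, then $\Psi_f$ vanishes near the diagonal but not everywhere, so $f$ is not Hilbertian. Thus the largest reversal of the Bayes error tends to zero only for equal priors.
\end{itemize}

\subsection{Exact constants for the total variation and Hellinger divergences}

Let
$$
c_*:=\max_{0<\theta<1}\frac{2\sin^2(\pi\theta)}{\pi^2\theta}=0.4613\ldots
$$

\begin{theorem}[Exact constants]\label{thm:const}
As $d\to\infty$, the ratio $R_d(f)/m_d$ tends to $c_*$ for $f(u)=\frac12|u-1|$, and to $1$ for $f(u)=(\sqrt u-1)^2$.
\end{theorem}

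\begin{proof}
\step{1} We begin with the lower bounds. For the total variation distance, use Eq.~(\ref{eq:low}) with the optimal $\theta$, together with Lemma~\ref{lem:bessel}(ii). For the Hellinger divergence, take $u=(\epsilon+h)^2$ with $h(x)=\max(\cos x,0)$. The same computation gives Eq.~(\ref{eq:low}) with $b_l=2|\bbE\,h(X)e^{\mathrm{i}lX}|^2/\bbE\,h(X)^2$. Here $b_1=1/2$, $\sum_lb_l\leq1$ and $M_f=2$.

\step{2} For the upper bounds, we dilate $p$ so that $s=j$. Let $\delta=w/j=O(d^{-1}\log^2d)$. Eq.~(\ref{eq:spec}) and Lemma~\ref{lem:bessel}(ii) give
$$
D_{f,p}(s)-D_{f,p}(t)\leq M_f\,m_d\big(\varrho([1-\delta,1+\delta])+o(1)\big).
$$
Let $\Pi$ be the Fourier projection onto $\{1-\delta\leq\|\xi\|\leq1+\delta\}$. The mass $\varrho([1-\delta,1+\delta])$ equals $\|\Pi\sqrt p\|_2^2$ for the Hellinger divergence and $\int_0^\infty\|\Pi\one_{\{p>a\}}\|_2^2\dd a$ for the total variation distance. It therefore suffices to prove
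\begin{equation}\label{eq:band}
\|\Pi\varphi\|_2^2\leq(\tfrac12+o(1))\|\varphi\|_2^2,\qquad\|\Pi\one_E\|_2^2\leq(c_*+o(1))|E|,
\end{equation}
uniformly over radial functions $\varphi\geq0$ and radial sets $E$.

We test against a real radial function $g=\Pi g$ with $\|g\|_2=1$. Put $v(r)=\omega_d^{1/2}r^{(d-1)/2}g(re_1)$. By the unitarity of the Hankel transform,
$$
v(r)=\int_{1-\delta}^{1+\delta}\sqrt{kr}\,J_\nu(kr)\,b(k)\dd k,\qquad\|b\|_2=\|v\|_2=1.
$$
Bessel's equation shows that
\begin{equation}\label{eq:ode}
\|v''+qv\|_2\leq3\delta,\qquad\text{where }q(r):=1-(\nu^2-\tfrac14)/r^2.
\end{equation}

\step{3} We show that $v$ is close to a piecewise sinusoid. We use the bounds $|J_\nu|\leq\nu^{-1/3}$~\cite{Landau} and $J_\nu(x)^2\leq\frac2\pi(x^2-\nu^2)^{-1/2}$ for $x>\nu\geq\frac12$ \cite[\S13.74]{Watson}. They imply $xJ_\nu(x)^2\leq C\nu^{1/3}$ for all $x>0$. Moreover, by Eq.~(\ref{eq:zeros}),
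$$
\int_0^{j_{\nu,1}}xJ_\nu(x)^2\dd x=\tfrac12j_{\nu,1}^2J_\nu'(j_{\nu,1})^2=O(\nu^{2/3}).
$$
Let $r_0=\nu+\sqrt\nu$. The Cauchy--Schwarz inequality gives $v(r)^2\leq\int_{1-\delta}^{1+\delta}krJ_\nu(kr)^2\dd k$. Hence, for large $d$,
\begin{equation}\label{eq:sup}
\|v\|_\infty^2\leq C\delta\nu^{1/3},\qquad\int_0^{r_0}v^2\leq C\delta\int_0^{\nu+2\sqrt\nu}xJ_\nu(x)^2\dd x\leq C\delta\nu^{5/6}=o(1).
\end{equation}

Cut $[r_0,\infty)$ into cells $I_i=[r_i,r_{i+1})$, where $r_{i+1}=r_i+2\pi q_i^{-1/2}$ and $q_i=q(r_i)$. For large $d$ we have $\nu^{-1/2}\leq q_i\leq1$. Since $0\leq q'\leq2/\nu$ on $[r_0,\infty)$, we also have $|q-q_i|\leq C\nu^{-3/4}$ on $I_i$. Let $\tilde v=0$ on $[0,r_0)$. On $I_i$, let $\tilde v$ solve $\tilde v''+q_i\tilde v=0$ with the Cauchy data of $v$ at $r_i$. Variation of constants gives
$$
\|v-\tilde v\|_{L^2(I_i)}\leq\frac{2\pi}{q_i}\,\|v''+q_iv\|_{L^2(I_i)}.
$$
By Eqs.~(\ref{eq:ode}) and~(\ref{eq:sup}), it follows that $\|v-\tilde v\|_2\leq o(1)+C\nu^{1/2}(\delta+\nu^{-3/4})=o(1)$.

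On each cell, $\tilde v$ is one full period of a sinusoid, so $\|\tilde v_+\|_2^2=\frac12\|\tilde v\|_2^2$. For $\varphi\geq0$ we conclude that $\langle\varphi,g\rangle\leq\|\varphi\|_2\|v_+\|_2=(2^{-1/2}+o(1))\|\varphi\|_2$. This is the first bound in Eq.~(\ref{eq:band}).

\step{4} Let $y(r)=\omega_d^{1/2}r^{(d-1)/2}\one_E(re_1)$, so that $\|y\|_2^2=|E|$ and $\langle\one_E,g\rangle=\int yv$. Let $r_*$ be the first $r_i$ exceeding $d^{5/4}$. Then
$$
\Big(\int_0^{r_*}y\Big)^2=2\int_0^{r_*}y(r)\Big(\int_0^ry\Big)\dd r\leq\frac4{d+1}\int_0^{r_*}r\,y(r)^2\dd r\leq Cd^{1/4}|E|.
$$
By Eq.~(\ref{eq:sup}), $\int_0^{r_*}y|v|\leq C(\delta d^{7/12}|E|)^{1/2}=o(|E|^{1/2})$.

On a cell $I$ beyond $r_*$, the weight $r^{(d-1)/2}$ is constant up to a factor $1+O(d^{-1/4})$. Among subsets $F\subset I$ with $|F|=\theta|I|$, the integral $\int_F\tilde v$ is largest when $F$ is a superlevel set of $\tilde v$. Hence
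$$
\int_F\tilde v\leq\frac{\sqrt{2|I|}\,\sin(\pi\theta)}{\pi}\,\|\tilde v\|_{L^2(I)}\leq\sqrt{c_*|F|}\,\|\tilde v\|_{L^2(I)}.
$$
Thus $\int_Iy\tilde v\leq(\sqrt{c_*}+o(1))\|y\|_{L^2(I)}\|\tilde v\|_{L^2(I)}$. We sum over these cells by the Cauchy--Schwarz inequality and use $\|v-\tilde v\|_2=o(1)$. This gives the second bound in Eq.~(\ref{eq:band}).
\end{proof}

\begin{remark}
The embedding of the Jensen--Shannon divergence in Section~\ref{sec:ex} has nonnegative coordinates. Eqs.~(\ref{eq:low}) and~(\ref{eq:band}) therefore give $c_*-o(1)\leq R_d(f)/(m_d\log2)\leq\frac12+o(1)$ for this divergence. We do not determine its exact constant.
\end{remark}

\section{The total variation distance for profiles with finitely many modes}\label{sec:modes}

We say that $\widetilde p$ has \emph{at most $K$ modes} if, for every $a>0$, the set $\{\widetilde p>a\}\subset[0,\infty)$ is a union of at most $K$ intervals. The case $K=1$ contains the decreasing profiles. It also contains those that rise and then fall, such as the Kotz profiles $u^be^{-u}$ with $b>0$. Let $R_{d,K}$ be the supremum in Eq.~(\ref{eq:R}) for the total variation distance, restricted to profiles with at most $K$ modes.

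\begin{theorem}[Phase transition]\label{thm:modes}
Fix $\varepsilon>0$, and let $K=K(d)$.\\
(i) If $d\geq3$, then $R_{d,1}=0$.\\
(ii) If $2\leq K\leq e^{-\varepsilon d}(e/2)^{d/4}$ for all large $d$, then $R_{d,K}=(3/11)^{d/2+o(d)}$.\\
(iii) If $K\geq e^{\varepsilon d}(e/2)^{d/4}$ for all large $d$, then $R_{d,K}\asymp m_d=(2/e)^{d/2+o(d)}$ as $d\to\infty$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Reduction to unions of shells}

A \emph{$K$-shell set} is a set $E=\{x:\|x\|^2\in F\}$, where $F\subset[0,\infty)$ is a union of at most $K$ bounded intervals. Its covariogram is
\begin{equation}\label{eq:cov}
\calC_E(t):=|E\cap(E+te_1)|=\int\Omega_d(t\|\xi\|)\,|\widehat{\one_E}(\xi)|^2\dd\xi.
\end{equation}
We have $D_{\TV,p}(t)=1-\int_0^\infty\calC_{\{p>a\}}(t)\dd a$ and $\int_0^\infty|\{p>a\}|\dd a=1$. Since uniform PDFs on $K$-shell sets are admissible,
$$
R_{d,K}=\sup\left\{\frac{\calC_E(t)-\calC_E(s)}{|E|}\ :\ E\text{ a $K$-shell set},\ |E|>0,\ 0<s<t\right\}.
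$$

Consider two balls with squared radii $A,B$ whose centers are at distance $t$, and put
$$
H_t(A,B):=\frac{A+B}2-\frac{t^2}4-\frac{(B-A)^2}{4t^2},\qquad n:=\frac{d-1}2,\qquad P_t:=(H_t)_+^n.
$$
If the boundary spheres meet, their intersection has squared radius $H_t$; otherwise $H_t<0$. By the divergence theorem, the $t$-derivative of the volume common to the two balls is $-\kappa_{d-1}P_t(A,B)$. Let $A_i$ be the endpoints of the intervals of $F$, with signs $\epsilon_i=1$ at right endpoints and $\epsilon_i=-1$ at left endpoints. Then
\begin{equation}\label{eq:der}
-\calC_E'(t)=\kappa_{d-1}\sum_{i,l}\epsilon_i\epsilon_l\,P_t(A_i,A_l).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:modes}(i)]
For $F=[A,B]$, the sum in Eq.~(\ref{eq:der}) is $P_t(A,A)+P_t(B,B)-2P_t(A,B)$. It is nonnegative because $2H_t(A,B)\leq H_t(A,A)+H_t(B,B)$ and $x\mapsto x_+^n$ is convex and nondecreasing for $n\geq1$.
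\end{proof}

By scaling, we may work at $t=2$. Write $H=H_2(A,B)$ and $z=(B-A)/4$. Then $H_2(A,A)=A-1$, and
\begin{equation}\label{eq:id}
A=H+(z-1)^2,\qquad B=H+(z+1)^2,\qquad(A-1)(B-1)-H^2=z^2(z^2+2H-4).
\end{equation}
For $d\geq6$ the function $P_2$ is $C^2$, and Eq.~(\ref{eq:der}) becomes
\begin{equation}\label{eq:Q}
-\calC_E'(2)=\kappa_{d-1}\iint_{F\times F}Q,\qquad Q:=\partial_A\partial_BP_2=\frac n8\,H_+^{n-2}\big(H+2(n-1)(1-z^2)\big).
\end{equation}
These formulas show where $3/11$ comes from. A pair $A\leq B$ contributes negatively only if $z>1$, and it can outweigh the two diagonal terms only if $z^2+2H\leq4$. Under these constraints the supremum of $H/B$ is $3/11$, approached at $(z,H)=(1,3/2)$.

\subsection{A ball and a thin shell}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:modes}(ii)]
Fix $(z,H)$ close to $(1,3/2)$ with $z>1$ and $z^2+2H<4$, and define $A,B$ by Eq.~(\ref{eq:id}). Since $(A-1)(B-1)<H^2$, we can choose $\beta$ with
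$$
\frac{A-1}H<\beta<\frac H{B-1}.
$$
The triple $(A,B,\beta)$ is close to $(3/2,11/2,1/3)$, so $1<A<\beta B$ and $\beta<1$. Let $B'=B+\beta^n$ and $F=[0,A]\cup[B,B']$. Then $|E|\leq Cd\kappa_d(\beta B)^n$. The sum in Eq.~(\ref{eq:der}) is
$$
P_t(A,A)+2\int_B^{B'}\partial_bP_t(A,b)\dd b+\int_B^{B'}\!\!\int_B^{B'}\partial_a\partial_bP_t(a,b)\dd a\dd b.
$$
Let $2\leq t\leq2+1/n$, with $n$ large. The first term is $O((A-1)^n)$ and the third is $O(n^2\beta^{2n}(B-1)^n)$. The second is at most $-cn(\beta H)^n$, because $\partial_bH_t(A,b)\to(1-z)/2<0$. By the choice of $\beta$, the second term dominates. Integrating in $t$ and using $\kappa_{d-1}\geq\kappa_d/2$, we get
$$
R_{d,K}\geq\frac{\calC_E(2+1/n)-\calC_E(2)}{|E|}\geq\frac cd\left(\frac HB\right)^n.
$$
Finally, $H/B$ can be taken arbitrarily close to $3/11$.
\end{proof}

\subsection{The upper bound below the threshold}

We first treat sets that lie far from the origin. This is the only place where the upper bound on $K$ is used.

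\begin{lemma}\label{lem:far}
Let $\varepsilon>0$, and let $\rho\geq6$ be an integer with $10/(\rho-4)\leq\varepsilon$. For all large $d$ and all $K\leq e^{-\varepsilon d}(e/2)^{d/4}$, every $K$-shell set $E\subset\{\|x\|\geq\rho\}$ satisfies $\calC_E'(2)\leq0$.
\end{lemma}

\begin{proof}
\step{1} Let $\varphi=\one_E$, and let $T$ be the operator of averaging over balls of radius $2$. Its Fourier multiplier is $\tau(\xi)=\Omega_{d+2}(2\|\xi\|)$. Differentiating Eq.~(\ref{eq:cov}) gives
$$
-\frac d2\,\calC_E'(2)=\int\|\xi\|^2\,\tau\,|\widehat\varphi|^2\dd\xi.
$$
Where $\tau\geq0$, we have $\tau\geq\tau^2$. Where $\tau<0$, we have $\tau\geq\tau^2-|\tau|(1-\tau)^2$, and $x:=2\|\xi\|$ exceeds $j>d/2$. In the latter case, for $d\geq8$,
$$
\|\xi\|^2(1+\|\xi\|^2)\,|\tau|\leq x^4\,\Gamma(d/2+1)(2/x)^{d/2}\leq d^5(2/e)^{d/2}.
$$
With $\psi=\varphi-T\varphi$ and $\|\psi\|_{H^{-1}}^2=\int|\widehat\psi|^2/(1+\|\xi\|^2)$, we obtain
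\begin{equation}\label{eq:far}
-\frac d2\,\calC_E'(2)\geq\|\nabla T\varphi\|_2^2-d^5(2/e)^{d/2}\,\|\psi\|_{H^{-1}}^2.
\end{equation}

\step{2} For integers $i\geq1$, let $S_i=\{i\leq\|x\|<i+1\}$ and $V_i=\omega_di^{d-1}$. For a radial function $g$, the Sobolev inequality on a unit interval gives $V_i\sup_{S_i}g^2\leq2\|g\|_{H^1(S_i)}^2$. Since $\psi$ is radial, duality yields
\begin{equation}\label{eq:dual}
\|\psi\|_{H^{-1}}^2\leq2\sum_iV_i^{-1}\Big(\int_{S_i}|\psi|\Big)^2.
\end{equation}
The set $E$ has at most $2K$ boundary radii. At radii whose distance from all of them is at least $2$, we have $T\varphi=\varphi\in\{0,1\}$. So at most $12K$ terms of the sum are nonzero, and they all have $i\geq\rho-2$.

Fix such an $i$, and let $S_i^*=\{i-2\leq\|x\|\leq i+3\}$. There is a radius in $[i+3,i+8K+4]$ at which $T\varphi$ takes a value $b\in\{0,1\}$. Integrating the radial derivative inward from that radius and applying the Cauchy--Schwarz inequality, we get
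$$
\sup_{S_i^*}|T\varphi-b|^2\leq14K\,V_{i-2}^{-1}\,\|\nabla T\varphi\|_2^2.
$$
The function $\varphi-b$ does not change sign, so $\int_{S_i}|\varphi-b|\leq\int_{S_i^*}T|\varphi-b|=\int_{S_i^*}|T\varphi-b|$. Hence
$$
\int_{S_i}|\psi|\leq2\int_{S_i^*}|T\varphi-b|\leq10\,V_{i+3}\sup_{S_i^*}|T\varphi-b|.
$$
Finally, $V_{i+3}^2/(V_iV_{i-2})\leq e^{10d/(\rho-4)}\leq e^{\varepsilon d}$. Eq.~(\ref{eq:dual}) now gives
$$
\|\psi\|_{H^{-1}}^2\leq CK^2e^{\varepsilon d}\,\|\nabla T\varphi\|_2^2.
$$
The right-hand side of Eq.~(\ref{eq:far}) is therefore at least $(1-Cd^5e^{-\varepsilon d})\|\nabla T\varphi\|_2^2$, which is nonnegative for large $d$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:modes}(ii)]
Fix $\gamma\in(3/11,1)$, and let $\rho$ be as in Lemma~\ref{lem:far}. In this proof, the constants and the meaning of ``large $d$'' depend only on $\varepsilon$ and $\gamma$. Let $E$ be a $K$-shell set.

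\step{1} We damp the kernel at large radii. Let $\eta(A)=\min\{1,(\rho^2/A)^{1/10}\}$, and write $A\wedge B=\min(A,B)$. Then
$$
1-\eta(A\wedge B)^n=\int_{\rho^2}^\infty\one_{\{A>a\}}\one_{\{B>a\}}\,|(\eta^n)'(a)|\dd a.
$$
For $a\geq\rho^2$, Lemma~\ref{lem:far} and Eq.~(\ref{eq:Q}) show that $Q$ has a nonnegative integral over $(F\cap(a,\infty))^2$. Therefore
\begin{equation}\label{eq:damp}
-\calC_E'(2)\geq\kappa_{d-1}\iint_{F\times F}\widetilde Q,\qquad\widetilde Q(A,B):=\eta(A\wedge B)^n\,Q(A,B).
\end{equation}
Put $G(A,B)=\eta(A\wedge B)H_2(A,B)$, a continuous function that does not depend on $d$. By symmetry, it suffices to bound the negative part of $\widetilde Q$ for $A\leq B$. It is supported in $N=\{z\geq1,\ H\geq0\}$. On $N$, Eqs.~(\ref{eq:id}) and~(\ref{eq:Q}) give
\begin{equation}\label{eq:N}
B\geq4,\qquad\sqrt B\leq\sqrt A+2,\qquad-\widetilde Q\leq n^2B\,\eta(A)^2\,G^{n-2}.
\end{equation}
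We split $N$ into $N_1=N\cap\{G<\gamma B\}$ and $N_2=N\cap\{G\geq\gamma B\}$.

\step{2} The contribution of $N_1$ is small. By Eq.~(\ref{eq:N}), we have $\eta(A)^2\leq CB^{-1/5}$ on $N$, and for given $B$ the variable $A$ stays in an interval of length at most $4\sqrt B$. Thus
\begin{equation}\label{eq:N1}
\iint_{N_1\cap F^2}\widetilde Q_-\leq Cn^2\gamma^n\int_{F\cap[4,\infty)}B^{n-\frac12}B^{-\frac15}\dd B=\frac{2Cn^2\gamma^n}{\omega_d}\int_{E\cap\{\|x\|\geq2\}}\|x\|^{-2/5}\dd x.
\end{equation}

\step{3} The contribution of $N_2$ is absorbed by the diagonal. Since $H\leq B$, we have $\eta(A)\geq\gamma$ on $N_2$. By Eq.~(\ref{eq:N}), $N_2$ is therefore compact, and it does not depend on $d$. On $N_2$ we also have $H/B>3/11$, which means $H>\frac38(z+1)^2\geq\frac32$. In particular, $A>1$ and $z^2+2H>4$. We claim that
\begin{equation}\label{eq:CS}
G(A,B)^2<G(A,A)\,G(B,B)\quad\text{on }N_2.
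\end{equation}
If $B\leq\rho^2$, this follows from the last identity in Eq.~(\ref{eq:id}). If $B>\rho^2$, then $A\geq16$, so $z^2+2H-4\geq\frac{A+B}2-5\geq\frac B2$. The same identity gives
$$
\frac{G(A,B)^2}{G(A,A)G(B,B)}=\frac{\eta(A)}{\eta(B)}\cdot\frac{H^2}{(A-1)(B-1)}\leq\Big(1+\frac{4z}A\Big)^{1/10}\Big(1-\frac{z^2}{2A}\Big)\leq e^{\frac{2z}{5A}-\frac z{2A}}<1.
$$
This proves Eq.~(\ref{eq:CS}).

Partition $[0,\infty)$ into intervals $I$ of a common length at most $1$, and put $G_I=\inf_{I\times I}G$. By compactness and Eq.~(\ref{eq:CS}), we can fix this length and a number $\lambda<1$, independently of $d$, so that
$$
G_I>0,\qquad G_J>0,\qquad\sup_{I\times J}G\leq\lambda\sqrt{G_IG_J}
$$
whenever $I\times J$ meets $N_2$. Let $\mathcal I$ be the finite family of intervals occurring in such pairs, and let $Z=\sum_{I\in\mathcal I}G_I^n\,|F\cap I|^2$. On $N_2$ we have $\widetilde Q_-\leq Cn^2G^n$, so
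$$
\iint_{N_2\cap F^2}\widetilde Q_-\leq Cn^2\lambda^n\Big(\sum_{I\in\mathcal I}G_I^{n/2}|F\cap I|\Big)^2\leq Cn^2\lambda^nZ.
$$
On a square $I\times I$ with $I\in\mathcal I$, we have $|z|\leq1/4$ and $0<H\leq C$. Eq.~(\ref{eq:Q}) then gives $\widetilde Q\geq cG_I^n$. These squares contribute at least $cZ$ to the integral in Eq.~(\ref{eq:damp}). For large $d$, this absorbs the contributions of $N_2$ and of its mirror image.

\step{4} We combine Eqs.~(\ref{eq:damp}) and~(\ref{eq:N1}) with Step~3 and the bound $\kappa_{d-1}\leq\omega_d$. This gives
$$
\calC_E'(2)\leq Cd^2\gamma^n\int_{E\cap\{\|x\|\geq2\}}\|x\|^{-2/5}\dd x.
$$
Applying this bound to the $K$-shell set $(2/t)E$, we get, for every $t>0$,
$$
\calC_E'(t)\leq Cd^2\gamma^n\,t^{-3/5}\int_{E\cap\{\|x\|\geq t\}}\|x\|^{-2/5}\dd x.
$$
The integral of the right-hand side over $t\in(0,\infty)$ is $\frac52Cd^2\gamma^n|E|$. Hence $R_{d,K}\leq Cd^2\gamma^{(d-1)/2}$ for large $d$. Since $\gamma>3/11$ was arbitrary, the upper bound follows.
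\end{proof}

\subsection{A tapered family of shells above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:modes}(iii)]
The upper bound is Theorem~\ref{thm:dich}(ii). For the lower bound, let $\ell=d^3m_d^{-1/2}$, which is at most $K$ for large $d$. Fix a nonzero function $\chi\in C_c^\infty(0,1)$ with $0\leq\chi\leq\frac12$, and put
$$
\theta(r)=\chi(r/\ell-d),\qquad E=\{x:\ \mathrm{dist}(\|x\|,2\pi\mathbb Z)<\pi\theta(\|x\|)\}.
$$
For large $d$ we have $|\pi\theta'|\leq\frac12$. So $E$ has at most one shell around each multiple of $2\pi$, and at most $\ell$ shells in all. It lies in the annulus $d\ell\leq\|x\|\leq(d+1)\ell$, whose volume we call $V$. With $r=\|x\|$, the weight $r^{d-1}$ varies by a factor at most $e$ on this annulus, and $(d-1)/r\leq1/\ell$.

\step{1} The Fourier series of an arc gives $\one_E=\sum_{l\geq0}g_l$ almost everywhere, where
$$
g_0=\theta(r),\qquad g_l=\frac{2\sin(\pi l\theta(r))}{\pi l}\cos(lr)=\frac{\sin(l(r+\pi\theta(r)))-\sin(l(r-\pi\theta(r)))}{\pi l}.
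$$
The amplitude $2\sin(\pi l\theta)/(\pi l)$ and its first two derivatives are $O(1/l)$, $O(1/\ell)$ and $O(l/\ell^2)$, respectively. Writing $\nabla^2=\partial_r^2+\frac{d-1}r\partial_r$ for the Laplacian, we have
\begin{equation}\label{eq:gl}
\|\nabla g_0\|_2\leq\frac{C\sqrt V}\ell,\qquad\|(\nabla^2+l^2)g_l\|_2\leq\frac{Cl\sqrt V}\ell\quad(l\geq1),\qquad\Big\|\sum_{l>\ell^2}g_l\Big\|_2\leq\frac{C\sqrt V}\ell.
\end{equation}
The last bound follows from Parseval's identity after the changes of variable $y=r\pm\pi\theta(r)$.

\step{2} We locate the spectrum of $\one_E$. Let
$$
\mathcal B=\{\xi:\ \big|\|\xi\|-1\big|\leq d^{-2}\},\qquad\mathcal Z=\{\xi:\ \|\xi\|\leq\tfrac32\}\setminus\mathcal B.
$$
Outside $\mathcal B$ we have $|1-\|\xi\|^2|\geq d^{-2}$, and on $\mathcal Z$ we have $l^2-\|\xi\|^2\geq cl^2$ for $l\geq2$. Since $\log\ell=O(d)$, Eq.~(\ref{eq:gl}) gives
\begin{equation}\label{eq:Z}
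\Big(\int_{\mathcal Z}\|\xi\|^2|\widehat{\one_E}|^2\Big)^{1/2}\leq\frac{C\sqrt V}\ell\Big(d^2+\sum_{2\leq l\leq\ell^2}\frac1l\Big)\leq\frac{Cd^2\sqrt V}\ell.
\end{equation}
On the period centered at $2\pi i$, we have $\int\one_Eg_1\dd r=\frac4\pi\sin^2(\pi\theta(2\pi i))+O(1/\ell)$, and $r^{d-1}$ is constant up to a factor $1+O(1/\ell)$. Hence $\langle\one_E,g_1\rangle\geq cV$. Also $\|g_1\|_2\leq\sqrt V$, and by Eq.~(\ref{eq:gl}) the part of $\widehat{g_1}$ outside $\mathcal B$ has norm $o(\sqrt V)$. It follows that $\int_{\mathcal B}|\widehat{\one_E}|^2\geq cV$.

\step{3} We compare the distances $s=j$ and $t=2j$ in Eq.~(\ref{eq:cov}). By Lemma~\ref{lem:bessel}, the multiplier $\Omega_d(2j\|\xi\|)-\Omega_d(j\|\xi\|)$ equals $(1+o(1))m_d$ on $\mathcal B$ and is $o(m_d)$ for $\|\xi\|\geq\frac32$. On $\mathcal Z$ it is at least $\Omega_d(2j\|\xi\|)-1\geq-Cd\|\xi\|^2$. By Eq.~(\ref{eq:Z}) and the choice of $\ell$,
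$$
\calC_E(2j)-\calC_E(j)\geq(c-o(1))\,m_dV-\frac{Cd^5V}{\ell^2}=(c-o(1))\,m_dV.
$$
Since $|E|\leq V$, this gives $R_{d,K}\geq(c-o(1))m_d$.
\end{proof}

\end{document}
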